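# A Short Proof of the Bicriteria Approximation Theorem for Degree-Constrained Node-Weighted Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected graph with nonnegative node costs, $k \ge 2$ terminals and a degree bound $d(v)\ge 2$ at each node $v$, in which some Steiner tree respects all the bounds. Ravi, Marathe, Ravi, Rosenkrantz and Hunt showed how to find, in polynomial time, a Steiner tree with degrees $O(d(v)\log k)$ whose cost is within a factor $O(\log k)$ of the cheapest such tree. We give a short, self-contained proof of their theorem. Our algorithm is a deterministic greedy loop that charges each branch node of the current forest a weight exponential in its degree. Its only subroutine is a shortest-path computation, and the cost and degree guarantees follow from the same inequality. The argument also yields their extension to cut covers of proper functions.

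*Keywords:* Approximation algorithms, Steiner trees, Degree constraints, Multiplicative weights.

## 1 Introduction and Motivation

A network that joins a given set of sites should be cheap, and none of its nodes should carry too many links. When the costs lie on the nodes, the first requirement alone contains set cover. The second alone contains the Hamiltonian path problem. Ravi, Marathe, Ravi, Rosenkrantz and Hunt [9] proved that the two can be met together if each is relaxed by a factor logarithmic in the number of terminals.

Their algorithm works in phases. Within a phase it contracts components, finds cheap *spiders* (trees with at most one node of degree above two) by minimum-cost flow, and deletes the nodes whose degree has grown too much. The deletions break up the optimal tree. The analysis must therefore bound the total degree of the deleted nodes, count the terminals in the surviving pieces, decompose those pieces into spiders, and split the spiders centered at contracted nodes. The last phase is treated separately.

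Our proof needs none of these steps. We make overloaded nodes expensive and leave the graph unchanged, so the whole optimal tree is a competitor in every greedy step. Two observations make this work.

1. For any node prices, a degree-respecting tree of least price per terminal can be found exactly, using shortest paths.
2. Only nodes of degree at least three need a penalty, and a forest with at most $k$ leaves has at most $k$ such nodes. This is why the degree guarantee involves $\log k$ and not the logarithm of the size of the graph.

Section 2 fixes the terminology, Section 3 states the results, and Section 4 describes earlier work. The proofs are in Section 5, and Section 6 closes with some remarks.

## 2 Basic Definitions and Problem Formulations

An instance consists of an undirected graph $G=(V,E)$, node costs $c(v)\ge0$, integer bounds $d(v)\ge2$, and a set $\mathcal T$ of $k$ *terminals*. We take $k\ge 2$, as the other cases are trivial, and we scale the rational costs to integers. Edge costs can be represented by subdividing edges.

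A subgraph $S$ is *legal* if $\deg_S(v)\le d(v)$ for every $v$, where nodes outside $S$ have degree zero. A *Steiner tree* is a tree containing $\mathcal T$. For a function $p$ on the nodes, $p(S)$ is its sum over the nodes of $S$. As in [9], we assume that a legal Steiner tree exists. We fix a cheapest one, $T^*$, and put $OPT=c(T^*)$.

A *branch node* of a forest is a node of degree at least three. A forest has no more branch nodes than leaves. We write $\log$ for the logarithm to base two.

## 3 Summary of Results

The following is the main theorem of [9] (Theorem 3.1 there), with explicit constants.

**Theorem 3.1** *Given an instance with nonnegative node costs, $k\ge2$ terminals and bounds $d(v)\ge2$ that admits a legal Steiner tree, one can find in deterministic polynomial time a Steiner tree $T$ such that*
$$c(T)\le 8\ln k\cdot OPT \qquad\text{and}\qquad \deg_T(v)\le 15\,d(v)\log k\quad\text{for all } v.$$

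Its proof occupies Sections 5.1–5.4 and uses no outside result except that shortest paths can be computed in polynomial time. Section 5.5 derives the extension to proper functions (Theorem 5.9 of [9]).

## 4 Related Work

The closest work is [9], whose proof is the only earlier one we know for node costs with degree bounds. Both that proof and ours build on the algorithm of Klein and Ravi [5] for the problem without degree bounds. From [5] we take the greedy choice by cost per terminal, the search over centers and their nearest terminals, and the logarithmic sum in Proposition 5.2. The splitting argument in Lemma 5.1 is a light form of their spider decomposition. Capping the number of legs by the degree bound of the center comes from [9], as does the idea of controlling high-degree nodes by counting leaves.

Exponential penalties are a standard way to enforce packing constraints; see Aspnes et al. [1] and Young [10]. Azar and Gamzu [2] combine them with a greedy ratio rule. Dehghani et al. [3] apply them to degrees in the online edge-weighted Steiner forest problem, with ratios polylogarithmic in the size of the graph. Merging two objectives by means of a guessed optimum is also standard; see Marathe et al. [8]. Our contribution is to combine these ideas through the two observations of Section 1.

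When costs lie only on edges, Lau and Singh [7] obtain cost at most twice the optimum with degrees exceeded by at most three. For node costs without degree bounds, Koutsoutis et al. [6] recently gave a simple randomized rounding algorithm with ratio $O(\log k)$. Neither result gives Theorem 3.1.

## 5 Degree-Constrained Node-Weighted Steiner Trees

We first arrange that *every terminal has cost zero and degree one in $G$*. Attach to each terminal $t$ a new node of cost zero and bound two, make it a terminal in place of $t$, and raise $d(t)$ by one. This preserves $OPT$ and multiplies each bound by at most $3/2$. Removing the new nodes from a Steiner tree gives a Steiner tree of the original instance. It therefore suffices to achieve degrees at most $10\,d(v)\log k$ in the new instance.

### 5.1 High Level Description

The algorithm maintains a forest $F$ that contains all the terminals and in which every node of degree at most one is a terminal. Thus each component contains a terminal, and $F$ has at most $k$ branch nodes. The forest determines node *weights* and a *potential*:
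$$
w(v)=\begin{cases}2^{\lfloor \deg_F(v)/d(v)\rfloor}&\text{if $v$ is a branch node of $F$,}\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad W=2k^2+\sum_{v\in V}w(v).
$$
Each iteration joins some components by a legal tree that is cheap in both cost and weight. We show that $W$ stays polynomial in $k$, which bounds the degrees.

Let $R$ be a set of nodes, and let $p$ assign nonnegative *prices* to all nodes. A *candidate* is a legal tree $S$ containing at least two nodes of $R$. Its *density* is $p(S)/|V(S)\cap R|$.

### 5.2 The Algorithm

The algorithm takes an estimate $B>0$ of $OPT$, which is chosen in Section 5.4.

> **ALGORITHM-PRICED-STEINER**$(B)$
>
> 1. Let $F$ consist of the terminals and no edges.
> 2. **While** $F$ is disconnected **do**
>    - (a) Form $R$ by taking one terminal from each component of $F$.
>    - (b) Compute $w$ and $W$ from $F$, and set $p(v)=c(v)/B+w(v)/W$.
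>    - (c) Find a candidate $S$ of minimum density.
>    - (d) Replace $F$ by a maximal spanning forest of $F\cup S$. Then delete non-terminal leaves until none remains.
> 3. Output $F$.

Step (c) always has a candidate available, namely $T^*$. Step (d) restores the properties required of $F$.

### 5.3 A Procedure to Find Minimum Density Trees

**Lemma 5.1** *In a graph with nonnegative node prices and bounds $d(v)\ge2$, let $R$ be a set of nodes of degree one. If a candidate exists, one of minimum density can be found in polynomial time.*

**Proof:** A *star* consists of a center $v$ and $j$ paths $P_1,\dots,P_j$ from $v$ to distinct nodes of $R$, where $2\le j\le d(v)$. These paths, its *legs*, may overlap and may consist of $v$ alone. The *length* of $P_i$ is $\ell_i=p(P_i)-p(v)$, and the *ratio* of the star is
$$\frac{p(v)+\ell_1+\dots+\ell_j}{j}.$$
For fixed $v$ and $j$, the best star uses shortest paths to the $j$ nearest nodes of $R$. By trying all $v$ and all $j\le |R|$, we find a star of least ratio $\rho$ and, subject to that, with the fewest legs. Two facts complete the proof.

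*(i) Every candidate has density at least $\rho$.* Among the candidates of minimum density, let $S$ have the fewest nodes. Its leaves all lie in $R$, since any other leaf could be deleted. As the nodes of $R$ have degree one, the leaves of $S$ are exactly its nodes in $R$.

Suppose $S$ has two branch nodes, and remove an edge on the path between them. Each of the two resulting trees contains at least two leaves of $S$, so both are candidates. One of them has density at most that of $S$, contradicting our choice.

Hence $S$ has at most one branch node. Let $v$ be that node, or any node of $S$ if $S$ is a path. The paths in $S$ from $v$ to the leaves number at most $d(v)$ and meet only in $v$. They form a star whose ratio is the density of $S$.

*(ii) The chosen star contains a candidate of density at most $\rho$.* If $j=2$, take a path in $P_1\cup P_2$ between the two ends in $R$. It is legal and has price at most $2\rho$.

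Let $j\ge3$. Every leg has length less than $\rho$, since dropping a leg of length at least $\rho$ would give a star of ratio at most $\rho$ with fewer legs. Suppose two legs $P_a$ and $P_b$ share a node $u\ne v$. Their portions from $u$ onward form a star with center $u$ and ratio at most $(\ell_a+\ell_b)/2<\rho$, which is impossible. So the legs meet only in $v$, and their union is a legal tree of price $j\rho$ containing $j$ nodes of $R$. □

### 5.4 A Potential Function Argument

In a given iteration, let $q=|R|$ be the number of components of $F$, and let $j=|V(S)\cap R|\ge2$. Primes denote values after the iteration.

**Proposition 5.2** *There are fewer than $k$ iterations, and the sum of $j/q$ over all of them is at most $2\ln k$.*

**Proof:** The tree $S$ joins at least $j$ components, so $q-q'\ge j-1\ge j/2$. Hence $j/q\le 2(1-q'/q)\le 2\ln(q/q')$. The sum telescopes as $q$ falls from $k$ to $1$. □

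Now suppose that $B\ge OPT$. The tree $T^*$ is a candidate containing all $q$ nodes of $R$, and its price is $OPT/B+w(T^*)/W\le2$. Since $S$ has minimum density,
$$\frac{c(S)}{B}+\frac{w(S)}{W}\;\le\;\frac{2j}{q}.\tag{1}$$
The first term of (1) bounds the cost. The second bounds the growth of the potential, as follows.

**Lemma 5.3** *If $B\ge OPT$, then $W'\le(1+3j/q)\,W$ in every iteration.*

**Proof:** As $S$ is legal, the degree of a node $v$ rises by at most $d(v)$, and it rises only if $v$ is in $S$. So the weight of a branch node of $F$ at most doubles if the node is in $S$, and does not increase otherwise. A node that newly becomes a branch node has degree at most $2+d(v)\le2d(v)$, and thus weight at most $4$. There are at most $k$ such nodes. Therefore
$$W'\le W+w(S)+4k.$$
By (1), $w(S)\le 2Wj/q$. Also $4k\le Wj/q$, because $W\ge2k^2$ and $j/q\ge2/k$. □

**Proof of Theorem 3.1:** Consider a run with $B\ge OPT$. Every non-terminal of the output $F$ lies in one of the chosen trees $S$, and initially $W=2k^2$. By (1), Lemma 5.3 and Proposition 5.2, the run ends with
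$$c(F)\le 2B\sum\frac jq\le4B\ln k,\qquad\quad W\le2k^2\exp\Big(3\sum\frac jq\Big)\le2k^8.\tag{2}$$
Whenever $W\le 2k^8$, each branch node $v$ has $\lfloor\deg_F(v)/d(v)\rfloor\le 1+8\log k$. It follows that every node satisfies
$$\deg_F(v)\le(2+8\log k)\,d(v)\le10\,d(v)\log k.$$

It remains to choose $B$. Run the algorithm with $B=2^i/(4k)$ for $i=0,1,\dots$, ending with the first value that is at least $c(V)$. Among the runs that finish with $W\le2k^8$, return the cheapest tree. If $OPT\ge1$, some run has $OPT\le B<2\,OPT$, and by (2) it qualifies with cost at most $8\ln k\cdot OPT$. If $OPT=0$, the first run qualifies with cost at most $(\ln k)/k<1$, which is zero by integrality.

There are polynomially many runs. In each of them the degrees in $F$ are at most $k$, so the weights are integers at most $2^k$. By Lemma 5.1 and Proposition 5.2, the total time is polynomial. □

### 5.5 Extension to Proper Function Cut Covers

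Following Goemans and Williamson [4], call $f:2^V\to\{0,1\}$ *proper* if $f(V)=0$, $f(X)=f(V\setminus X)$ for all $X$, and $f(X\cup Y)\le\max\{f(X),f(Y)\}$ for disjoint $X,Y$. The terminals are now the nodes $v$ with $f(\{v\})=1$. A *cut cover* is a subgraph with an edge leaving every set $X$ that has $f(X)=1$. Generalized Steiner forests are the standard example.

**Theorem 5.4** *Let $f$ be a proper function with $k\ge2$ terminals, given by an evaluation oracle. Suppose that node costs are nonnegative, all $d(v)\ge2$, and a legal cut cover exists. Then one can find in deterministic polynomial time a cut cover with degrees $O(d(v)\log k)$ and cost $O(\log k)$ times that of the cheapest legal cut cover.*

**Proof:** Let $T^*$ now be a cheapest legal cut cover, of cost $OPT$. For disjoint $X$ and $Y$,
$$f(Y)=0\quad\text{implies}\quad f(X\cup Y)=f(X).\tag{3}$$
Indeed, $f(X\cup Y)\le f(X)$ is immediate, and the reverse inequality holds because $V\setminus X$ is the disjoint union of $V\setminus(X\cup Y)$ and $Y$. By (3), the value of $f$ on a set depends only on the terminals in it. Call a component *active* if $f$ is $1$ on its node set. A subgraph containing all terminals is then a cut cover exactly when it has no active component.

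We skip the preprocessing at the start of Section 5, and we use $d(v)+1$ in place of $d(v)$, both in the weights and as the bound on $S$. The loop continues while the number $q$ of active components of $F$ is positive.

Step (c) is run in an enlarged graph. For each component $C$ of $F$, add a *hub* adjacent to all nodes of $C$. If $C$ is active, also attach a node of degree one to its hub, and let $R$ consist of these $q$ nodes. The new nodes have zero cost and weight, and bounds too large to matter. Step (d) adds to $F$ only the part of $S$ that lies in $G$.

To recover (1), extend $T^*$ by the new nodes, the edges from hubs to $R$, and the edges from hubs to terminals. The resulting graph obeys the new bounds and has price $p(T^*)$. Let $Z$ be the set of terminals in one of its components $K$. Since $Z$ is a union of terminal sets of components of $T^*$, we have $f(Z)=0$. But $Z$ is also the union of the terminal sets of those components of $F$ whose hubs lie in $K$. By (3), it cannot be that exactly one of these is active. So $K$ contains either no node of $R$ or at least two. By averaging, some such $K$ has a spanning tree that is a candidate of density at most $p(T^*)/q$. This gives (1) when $B\ge OPT$, and Lemma 5.3 follows as before.

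A passage of $S$ through a hub can be replaced by a path in the corresponding component of $F$. Hence Step (d) merges all components met by $S$ into one, and $j$ of them are active. Deleting non-terminals does not affect activity, so $q-q'\ge j-1\ge j/2$. Allowing for $q'=0$ in the last iteration, we obtain
$$\sum \frac jq\le2\sum\frac{q-q'}{q}\le 2\Big(1+\frac12+\dots+\frac1k\Big)\le2(1+\ln k).$$
The terminals cost at most $OPT$ in total, so (2) becomes
$$c(F)\le OPT+4B(1+\ln k),\qquad W\le2e^6k^8<1000\,k^8.$$
The same search over $B$, with threshold $1000\,k^8$, completes the proof. When $OPT=0$, the first run costs at most $(1+\ln k)/k<1$. □

## 6 Concluding Remarks

We have reproved the main theorem of [9] and its extension to proper functions, with the same asymptotic guarantees. The hardness results of that paper and its algorithms under the triangle inequality are not treated here. The constants have not been optimized, and the search over $B$ makes the number of runs depend on the bit length of the costs.

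The argument divides the degree constraints between two mechanisms. Lemma 5.1 enforces them exactly within one step, and the weights limit how often different steps can load the same node. It would be interesting to know whether this division also helps with node-weighted networks of higher connectivity.
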